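# Supportability on Analytic Convex Sets and the Continuity of Positive Functionals

Claude

*Autonomous unpublished manuscript*

Let $C$ be an analytic (for instance, Borel) convex cone in a separable F-space $E$ with $E=C-C$. We prove that every null sequence in $E$ has a subsequence which converges relatively uniformly for the order of $C$. In particular, all positive linear functionals are continuous. It follows that, in separable Fréchet spaces, Noll's support theorem and his one-dimensional test for lower semi-continuity hold whenever there is a Borel majorant on an analytic set with full affine hull. We also settle the continuity problem for positive functionals on Banach algebras with continuous involution. If such an algebra $A$ is separable, all positive functionals are continuous if and only if $A^2$ has finite codimension. Without separability this fails, even when $A^2=A$.

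## INTRODUCTION

Let $E$ be a Fréchet space and let $C$ be a convex cone which generates $E$, i.e., $E=C-C$. A classical theorem, going back to Klee, Nachbin and Namioka (see [Sch, V.5.5]), says that

(1) if $C$ is closed, every linear functional which is nonnegative on $C$ is continuous.

The proof sums a series inside $C$, and so it also works for CS-closed cones in the sense of Jameson [J]. Noll [N₂] introduced the σ-pseudo-complete convex sets, which include the CS-closed ones, and obtained the following nonlinear relatives of (1).

(2) Let $\varphi:E\to\mathbb R\cup\{\infty\}$ be convex, with finite Borel majorants on two σ-pseudo-complete sets whose difference is absorbing. If $\varphi$ is lower semi-continuous on every line, then it is lower semi-continuous. If $\varphi$ is sublinear, it has a continuous linear minorant.

The last assertion is proved there for operators as well. For the related sandwich problem, completeness of the domains is superfluous in separable spaces: Borel convex sets will do [N₁]. The reason is that a sandwich bounds a linear map from both sides, so that category arguments can be applied to a difference of sets. In (1) and (2) there is a bound on one side only. It passes to sums but not to differences, and the sums may form a meagre set.

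We show that completeness can nevertheless be dispensed with. Our basic result (Theorem 1) gives the following.

(3) If $C$ is analytic and generates $E$, and if $h_n\to0$, then there are $v\in C$ and a subsequence with $v\pm kh_{n_k}\in C$ for all $k$.

Hence (1) holds for all analytic generating cones, and such a cone is closed as soon as it is Archimedean. In (2) it is enough to have a Borel majorant on an analytic set whose affine hull is $E$.

The main application concerns a cone for which no completeness property is available. Let $A$ be a complex Banach algebra with continuous involution, and let $A^2$ be the linear span of all products. A linear functional $f$ is *positive* if $f(a^*a)\ge0$ for all $a$. Every functional vanishing on $A^2$ is positive. So if all positive functionals are to be continuous, $A^2$ must be closed and of finite codimension. Whether this condition is sufficient is an old question of automatic continuity theory; see [Si], [D₁] and [D₂, Section 5.5] for accounts of the subject. Continuity is known

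(4) if $A$ has a bounded approximate identity (Varopoulos [V]), if $A$ is commutative and $A^2=A$ (Murphy [M]), and if $A$ is commutative and separable with $A^2$ of finite codimension (Loy [L]).

By (1), the condition is also sufficient when the cone of finite sums $\sum a_i^*a_i$ is closed. Extensions to topological algebras are given by Dixon [Di₂]. As far as we know, the general question has remained open even for separable algebras. We answer it as follows (Theorems 4 and 5).

(5) The condition is sufficient for every separable Banach algebra with continuous involution. On the other hand, there is a nonseparable Banach algebra with isometric involution which satisfies $A^2=A$ and has a discontinuous positive functional.

Our proofs draw on several earlier ideas. Analytic sets were brought to the study of $A^2$ by Christensen [Ch] and Loy [L]. Solving an infinite recursive system of equations is a familiar device in automatic continuity; see Xia's argument for unital Fréchet algebras, discussed in [Di₂], and the Mittag-Leffler method in [DE]. Here we set up such a system from a measurable decomposition, with no multiplication at hand. Transfinite constructions of nonseparable algebras with pathological squares go back to Dixon [Di₁].

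Section 1 introduces a class of cones containing both the analytic generating cones and those needed for (2). Section 2 proves (3) for this class. Section 3 treats lower semi-continuity and supportability. The two halves of (5) are proved in Sections 4 and 5.

### Notations and Preliminaries

An *F-space* is a completely metrizable topological vector space, and we always use a translation invariant metric on it. A *Fréchet space* is a locally convex F-space. Scalars are real, except for algebras.

A set is *analytic* if it is empty or a continuous image of a Polish space. Borel sets in separable F-spaces are analytic. The analytic sets are stable under countable unions, finite products, continuous images and passage to relatively Borel subsets. We use two further facts.

* An analytic subset of a product of two Polish spaces, whose projection is the whole first factor, contains the graph of a map with the Baire property (Jankov–von Neumann; [Ke, 18.1 and 21.6]).
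* A map with the Baire property from a Baire space into a separable metric space has a continuous restriction to some dense $G_\delta$-set [Ke, 8.38].

As in [N₂], a topological space $Z$ is *p-complete* if it has a family of open sets $\vartheta(t)$, indexed by a tree of height $\aleph_0$ and called a web, with these properties:

(i) the sets $\vartheta(t)$ form a base of $Z$;

(ii) for each $t$, the sets $\vartheta(s)$ with $s>t$ form a base of $\vartheta(t)$;

(iii) if $t_1<t_2<\cdots$ and all $\vartheta(t_n)$ are nonempty, then $\bigcap_n\vartheta(t_n)\neq\varnothing$.

These are the strong Choquet spaces of [Ke, 8.D]. Completely metrizable spaces are p-complete. Finite products and $G_\delta$-subspaces of p-complete spaces are p-complete, and p-complete spaces are Baire. For the results on analytic sets and on algebras, only Polish spaces $Z$ are needed.

The *cone topology* $\sigma$ on a convex cone $C$ in a Fréchet space has the sets $x+(U\cap C)$ as basic neighbourhoods of $x$, where $U$ runs through the neighbourhoods of $0$. A convex set $S\subset E$ is *σ-pseudo-complete* if the cone $\tilde S=\mathbb R_+(S\times\{1\})\subset E\times\mathbb R$ is p-complete in its cone topology.

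## 1. *p-Generating Cones*

A *rational cone* in an F-space $E$ is a set $C\ni0$ which is stable under addition and under multiplication by positive rationals. We write $x\le y$ for $y-x\in C$. The rational cone and the convex cone generated by an analytic set are both analytic.

A map $u:Z\to E$ is *nearly open* if $u(W)\subset\operatorname{int}\overline{u(W)}$ for every open $W\subset Z$. The restriction of a continuous nearly open map to a dense subspace is again nearly open.

**DEFINITION 1.** A rational cone $C$ in $E$ is *p-generating* if there are a nonempty p-complete space $Z$ and continuous maps $a,b:Z\to C$ such that $a-b:Z\to E$ is nearly open.

Any rational cone containing a p-generating one is p-generating.

**PROPOSITION 1.** (a) *Every analytic rational cone $C$ in an F-space $E$ with $E=C-C$ is p-generating.*

(b) *Let $C_1,C_2$ be convex cones in a Fréchet space $E$ with $E=C_1-C_2$. Then $(x,y)\mapsto x-y$ is continuous and nearly open on $(C_1,\sigma)\times(C_2,\sigma)$. In particular, $C_1+C_2$ is p-generating if both factors are p-complete.*

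*Proof.* (a) The space $E=C-C$ is separable, hence Polish. The set
$$\{(x,y)\in E\times E:\ y\in C,\ y-x\in C\}$$
is a continuous image of $C\times C$ and projects onto the first factor. So it contains the graph of a map $a$ with the Baire property. Let $Z$ be a dense $G_\delta$-subset of $E$ such that $a|Z$ is continuous, and put $b(x)=a(x)-x$. Then $a-b$ is the inclusion of $Z$ in $E$, which is nearly open.

(b) Continuity is clear. Let $U$ be a convex neighbourhood of $0$. The set $V=(U\cap C_1)-(U\cap C_2)$ is convex and absorbing. As $E$ is barrelled, $\overline V$ is a neighbourhood of $0$. The basic neighbourhood of $(x,y)$ determined by $U$ has image $x-y+V$, and the assertion follows. ∎

Taking differences once more turns a nearly open map into an open one. This is a form of the Piccard–Pettis theorem. The alternating argument below is of the kind used for the Effros theorem in [vM].

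**LEMMA 1.** *Let $Z$ be p-complete, let $E$ be an F-space, and let $u:Z\to E$ be continuous and nearly open. Then $(z,z')\mapsto u(z)-u(z')$ is an open map from $Z\times Z$ to $E$.*

*Proof.* For open $W\subset Z$ put $W^\#=\operatorname{int}\overline{u(W)}$. It suffices to prove that
$$u(W_0)-u(W_0')=W_0^\#-W_0'^{\,\#}$$
for all open $W_0,W_0'$. The left side is contained in the right side. Fix $x$ in the right side, and call a pair $(W,W')$ of open sets *linked* if $W^\#\cap(x+W'^{\,\#})\ne\varnothing$. Thus $(W_0,W_0')$ is linked.

If $(W,W')$ is linked, this intersection is a nonempty open subset of $\overline{u(W)}$. It therefore contains $u(z)$ for some $z\in W$. By near openness, $(V,W')$ is linked for every open neighbourhood $V$ of $z$. The second member of a linked pair can be shrunk in the same way.

Shrinking the two members alternately, we obtain linked pairs $(W_n,W_n')$ with $W_n=\vartheta(t_n)\subset W_0$ and $W_n'=\vartheta(t_n')\subset W_0'$. Here $(t_n)$ and $(t_n')$ are strictly increasing, and $u(W_n)$ and $u(W_n')$ have diameter at most $1/n$. Take $z\in\bigcap W_n$ and $z'\in\bigcap W_n'$. The distance from $u(z)$ to $x+u(z')$ is at most $2/n$ for every $n$. So $x=u(z)-u(z')$. ∎

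## 2. *Domination Theorem*

**THEOREM 1.** *Let $C$ be a p-generating rational cone in an F-space $E$, for example an analytic rational cone with $E=C-C$. For every null sequence $(h_n)$ in $E$ there exist $v\in C$ and $n_1<n_2<\cdots$ such that*
$$-v\le k\,h_{n_k}\le v\qquad(k=1,2,\dots).$$

*Proof.* Take $Z,a,b$ as in Definition 1 and let $u=a-b$. On the p-complete space $Y=Z\times Z$ define continuous maps
$$w(z,z')=u(z)-u(z'),\qquad p(z,z')=a(z)+b(z)+a(z')+b(z').$$
The map $w$ is open by Lemma 1, and
$$p(y)\ge0,\qquad -p(y)\le w(y)\le p(y)\qquad(y\in Y).\tag{2.1}$$
Fix a point $o$ on the diagonal of $Y$, so that $w(o)=0$. Fix also a web $\vartheta$ on $Y$.

We shall find positive rationals $c_k$, vectors $q_k\in C$, increasing indices $n_k$ and points $y_k\in Y$ such that, for all $k$,
$$c_1\cdots c_k\,q_k\ge\pm k\,h_{n_k},\tag{2.2}$$
$$w(y_k)=c_k\big(p(y_{k+1})+q_k\big).\tag{2.3}$$
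This will prove the theorem. Indeed, (2.1) and (2.3) give $p(y_k)\ge c_kp(y_{k+1})$ and $p(y_k)\ge c_kq_k$. Hence $v=p(y_1)$ satisfies $v\ge c_1\cdots c_kq_k\ge\pm kh_{n_k}$.

We solve (2.3) by successive approximation. At the beginning of step $m$ we have $c_k,q_k,n_k$ satisfying (2.2) for $k<m$. We also have points $y_1^m,\dots,y_m^m$ with $y_m^m=o$ and
$$w(y_k^m)=c_k\big(p(y_{k+1}^m)+q_k\big)\qquad(k<m).\tag{2.4}$$
Finally, for $k<m$ we have nodes $t_k^{m-1}$ with $y_k^m\in\vartheta(t_k^{m-1})$. For $m=1$ all this amounts to setting $y_1^1=o$.

In step $m$ we first choose nodes $t_k^m$ for $k\le m$, with $t_k^m>t_k^{m-1}$ when $k<m$. We require that $\vartheta(t_k^m)$ contain $y_k^m$ and that its images under $w$ and $p$ have diameter at most $1/m$. Then we define
$$O_1=\vartheta(t_1^m),\qquad O_{k+1}=\{y\in\vartheta(t_{k+1}^m):\ c_k(p(y)+q_k)\in w(O_k)\}\quad(k<m).$$
These sets are open, because $w$ is open and $p$ is continuous. By (2.4) we have $y_k^m\in O_k$. In particular, $w(O_m)$ is an open neighbourhood of $w(o)=0$.

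Choose a rational $c_m>0$ with $2c_mp(o)\in w(O_m)$. Then
$$O=\{y\in Y:\ c_m(p(o)+p(y))\in w(O_m)\}$$
is an open neighbourhood of $o$, so $w(O)$ is a neighbourhood of $0$. Hence there are an index $n_m$, larger than the preceding ones, and a point $y'\in O$ with
$$w(y')=\frac{m}{c_1\cdots c_m}\,h_{n_m}.$$
Put $q_m=p(y')$. By (2.1), condition (2.2) holds for $k=m$.

Now set $y_{m+1}^{m+1}=o$. Since $y'\in O$, there is $y_m^{m+1}\in O_m$ with $w(y_m^{m+1})=c_m(p(o)+q_m)$. The definition of the sets $O_k$ lets us continue backwards. For $k=m-1,\dots,1$ we find $y_k^{m+1}\in O_k$ with
$$w(y_k^{m+1})=c_k\big(p(y_{k+1}^{m+1})+q_k\big).$$
As $O_k\subset\vartheta(t_k^m)$, this completes step $m$.

By p-completeness there is, for each $k$, a point $y_k\in\bigcap_{m\ge k}\vartheta(t_k^m)$. The conditions on the diameters give $w(y_k^m)\to w(y_k)$ and $p(y_k^m)\to p(y_k)$ as $m\to\infty$. So (2.3) follows from (2.4). ∎

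Only equations were passed to the limit in this proof. That is why $C$ need not be closed in any sense. Passing to a subsequence is necessary even for closed cones, as the vectors $e_n/n$ in $l^1$ show.

**COROLLARY 1.** *Let $C$ be an analytic convex cone in an F-space $E$ with $E=C-C$.*

(a) *A linear map from $E$ into a topological vector space is continuous if it is bounded on order intervals. In particular, every positive linear functional is continuous.*

(b) *Every positive linear map from $E$ into an F-space ordered by a closed pointed cone is continuous.*

(c) *For each $x\in\overline C$ there is $v\in C$ with $x+\varepsilon v\in C$ for all $\varepsilon>0$. Thus $C$ is closed if it is Archimedean.*

*Proof.* Let $T$ be the map in question, let $h_n\to0$, and apply Theorem 1.

In (a) the sequence $(kTh_{n_k})$ is bounded, so $Th_{n_k}\to0$. Since this applies to every null sequence, $T$ is continuous.

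In (b) suppose that $Th_n\to y$. From $k^{-1}Tv\pm Th_{n_k}\ge0$ we get $\pm y\ge0$, so $y=0$. The closed graph theorem applies.

For (c), let $x_n\in C$ tend to $x$ and take $h_n=x-x_n$. Then $x+v/k\ge x_{n_k}\ge0$ for every $k$. ∎

**COROLLARY 2.** *Let $S$ be an analytic subset of an F-space $E$. Then all linear functionals which are nonnegative on $S$ are continuous if and only if the linear span of $S$ has finite codimension.*

*Proof.* Suppose that $S\cup\{e_1,\dots,e_m\}$ spans $E$, and let $f\ge0$ on $S$. After changing signs we may assume $f(e_i)\ge0$. The convex cone generated by $S\cup\{e_1,\dots,e_m\}$ is analytic and generating, and $f$ is nonnegative on it. So $f$ is continuous by Corollary 1.

If the codimension is infinite, there is a null sequence $(x_n)$ which is linearly independent modulo the span of $S$. A linear functional with $f|S=0$ and $f(x_n)=1$ for all $n$ is discontinuous. ∎

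We allowed rational cones for the sake of the next result, which is of interest already for $E=\mathbb R$.

**COROLLARY 3.** *Let $S$ be a nonempty analytic set which spans the F-space $E$ over $\mathbb Q$. Then every additive function $f:E\to\mathbb R$ which is bounded above on $S$ is continuous.*

*Proof.* Let $f\le M$ on $S$. The rational cone generated by $S\times[M,\infty)$ is analytic and generates $E\times\mathbb R$. The additive function $g(x,r)=r-f(x)$ is nonnegative on it. If $h_n\to0$, Theorem 1 applied to $(h_n,0)$ gives $k|f(h_{n_k})|\le g(v)$. So $f$ is continuous at $0$. ∎

*Remark.* If $S$ does not span $E$ over $\mathbb Q$, then some nonzero rational-valued additive function vanishes on $S$, and such a function is discontinuous. So Corollary 3 characterizes the analytic sets on which an upper bound forces continuity; see [Ku] for this circle of problems. It applies, for instance, to Haight's $F_\sigma$-set $S\subset\mathbb R$, for which $S-S=\mathbb R$ although all the sums $S+\cdots+S$ are null sets [H].

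## 3. *Lower Semi-continuity and Support Theorem*

In this section $E$ is a Fréchet space and $F$ is a locally convex space ordered by a normal cone $F_+$. Normality implies $F'=F'_+-F'_+$, where $F'_+$ is the set of continuous positive functionals [Sch, V.3.3]. A map $\varphi_0$ into $F$ is *weakly Borel* if $g\circ\varphi_0$ is Borel for all $g\in F'_+$. For a convex or concave operator $\varphi$, we write $D(\varphi)$ for the set on which it takes values in $F$.

**DEFINITION 2.** A convex operator $\varphi:E\to F\cup\{\infty\}$ satisfies *condition* (B) if one of the following holds.

(i) There are an analytic set $S\subset D(\varphi)$ with affine hull $E$ and a weakly Borel map $\varphi_0:S\to F$ with $\varphi\le\varphi_0$ on $S$.

(ii) There are σ-pseudo-complete convex sets $S_1,S_2\subset D(\varphi)$ with $S_1-S_2$ absorbing, and weakly Borel maps $\varphi_i:S_i\to F$ with $\varphi\le\varphi_i$ on $S_i$.

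Alternative (ii) is the hypothesis used in [N₂], and (i) is the new case. On a separable space, (i) holds for every Borel convex function whose domain has affine hull $E$.

**LEMMA 2.** *Let $\varphi:E\to\mathbb R\cup\{\infty\}$ be convex and satisfy* (B), *and let $h_n\to0$. Then there are $y\in D(\varphi)$, $M\in\mathbb R$, a subsequence $(h_{n_k})$ and positive numbers $s_k\to\infty$ such that*
$$\varphi(y\pm s_kh_{n_k})\le M\qquad\text{for all }k.$$

*Proof.* We first show that the convex cone
$$C=\{(\lambda x,\lambda,r):\ \lambda\ge0,\ x\in D(\varphi),\ r\ge\lambda\varphi(x)\}$$
is p-generating in $E\times\mathbb R\times\mathbb R$.

In case (i), the set $\{(x,1,r):x\in S,\ r\ge\varphi_0(x)\}$ is analytic, lies in $C$ and spans the whole space. Proposition 1(a) applies to the convex cone which it generates.

In case (ii), the convex cone $\tilde S_1-\tilde S_2$ contains $E\times\{0\}$. It also contains $\pm(x_0,1)$ for a point $x_0\in S_1\cap S_2$. So it equals $E\times\mathbb R$. By Proposition 1(b), the map $u(z_1,z_2)=z_1-z_2$ is nearly open on the p-complete space $(\tilde S_1,\sigma)\times(\tilde S_2,\sigma)$.

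The functions $r_i(\lambda x,\lambda)=\lambda\varphi_i(x)$ are Borel on $\tilde S_i$. Hence the product has a dense $G_\delta$-subset $G$ to which both $r_1(z_1)$ and $r_2(z_2)$ restrict continuously. On $G\times(0,\infty)^2$ define continuous maps into $C$ by
$$a(z,s,t)=(z_1,\,r_1(z_1)+s),\qquad b(z,s,t)=(z_2,\,r_2(z_2)+t).$$
Let $(u(z),\rho)$ be the value of $a-b$ at $(z,s,t)$. The image of any neighbourhood of $(z,s,t)$ contains a set $u(W)\times(\rho-\varepsilon,\rho+\varepsilon)$, where $W$ is a neighbourhood of $z$ in $G$. Since $u|G$ is nearly open, so is $a-b$.

In both cases Theorem 1 now provides $v\in C$ with $v\pm k(h_{n_k},0,0)\in C$. After adding an element of $C$ to $v$, we may assume that $v=\lambda(y,1,M)$ with $\lambda>0$. The assertion follows with $s_k=k/\lambda$. ∎

Let $\bar\varphi(x)=\sup_U\inf_U\varphi$, with $U$ ranging over the neighbourhoods of $x$, denote the lower semi-continuous hull of $\varphi$. The next theorem says that it can always be computed along a single segment.

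**THEOREM 2.** *Let $\varphi:E\to\mathbb R\cup\{\infty\}$ be convex and satisfy* (B). *Then for every $x\in E$ there is $y\in D(\varphi)$ with*
$$\bar\varphi(x)=\lim_{t\downarrow0}\varphi(x+t(y-x))>-\infty.$$
*Consequently $\varphi$ has a continuous affine minorant. If $\varphi$ is lower semi-continuous on every line, then it is lower semi-continuous on $E$.*

*Proof.* If $\bar\varphi(x)=\infty$, any $y\in D(\varphi)$ will do. Otherwise choose $x_n\in D(\varphi)$ with $x_n\to x$ and $\varphi(x_n)\to\bar\varphi(x)$. Apply Lemma 2 to $h_n=x-x_n$, and put $t_k=1/(1+s_k)$. Then
$$x+t_k(y-x)=(1-t_k)\,x_{n_k}+t_k\,(y+s_kh_{n_k}).$$
So the convex function $\gamma(t)=\varphi(x+t(y-x))$ satisfies
$$\gamma(t_k)\le(1-t_k)\varphi(x_{n_k})+t_kM.\tag{3.1}$$
It is finite at $1$ and at every $t_k$, hence on $(0,1]$. It therefore has a limit in $(-\infty,\infty]$ as $t\downarrow0$. This limit is at most $\bar\varphi(x)$ by (3.1), and at least $\bar\varphi(x)$ by the definition of $\bar\varphi$.

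Thus $\bar\varphi$ is a proper lower semi-continuous convex function, and so it has a continuous affine minorant. If $\varphi$ is lower semi-continuous on lines, then $\varphi(x)\le\lim_{t\downarrow0}\gamma(t)=\bar\varphi(x)$. ∎

**COROLLARY 4.** *Let $K$ be an analytic convex set in a Fréchet space, with closed affine hull. If $K$ meets every line in a closed set, then $K$ is closed.*

*Proof.* After a translation, the affine hull of $K$ is a Fréchet space. Apply Theorem 2 in this space to the function which is $0$ on $K$ and $\infty$ elsewhere. ∎

We turn to operators. Recall that $F$ has the least upper bound property (lubp) if each nonempty subset which is bounded above has a supremum.

**THEOREM 3.** *Let $\varphi:E\to F\cup\{\infty\}$ be convex and satisfy* (B).

(a) *Every affine map $h:E\to F$ with $h\le\varphi$ is continuous.*

(b) *Suppose that $\varphi$ is sublinear, that $F_+$ is closed, and that $F$ has the lubp and an order-unit $e$. Then $\varphi$ has a continuous linear minorant.*

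*Proof.* (a) Let $T$ be the linear part of $h$, and let $g\in F'_+$. If $g\circ T$ were discontinuous, there would be a null sequence $(x_n)$ with $g(Tx_n)\ge1$. Apply Lemma 2 to $g\circ\varphi$, taken to be $\infty$ off $D(\varphi)$. We get
$$g(h(y))+s_k\le g\big(h(y+s_kx_{n_k})\big)\le M$$
for all $k$, which is impossible. Since $F'=F'_+-F'_+$, the map $T$ is weakly continuous. So it maps bounded sets to bounded sets, and it is continuous because $E$ is metrizable.

(b) We claim that $\varphi\ge-e$ on some neighbourhood of $0$. As in [N₂, Proposition 3], we test this with a sequence of functionals. If the claim fails, there are $x_n\in D(\varphi)$ with $x_n\to0$ and $\varphi(x_n)+e\notin F_+$. Separation gives $g_n\in F'_+$ with $g_n(e)=1$ and $g_n(\varphi(x_n))<-1$.

Let $\chi=\sup_ng_n\circ\varphi$ on $D(\varphi)$, and $\chi=\infty$ elsewhere. As $e$ is an order-unit, the sequence $(g_n)$ is pointwise bounded on $F$. Hence $\chi$ is a convex function with domain $D(\varphi)$, and it satisfies (B) with the majorants $\sup_ng_n\circ\varphi_i$. Lemma 2 for $\chi$ and the sublinearity of $\varphi$ give
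$$g_{n_k}(\varphi(y))\le g_{n_k}\big(\varphi(y-s_kx_{n_k})\big)+s_k\,g_{n_k}\big(\varphi(x_{n_k})\big)\le M-s_k.$$
This contradicts the boundedness of $(g_n(\varphi(y)))$, and the claim is proved.

By homogeneity and the closedness of $F_+$, there is now a continuous seminorm $q$ with $\varphi(x)\ge-q(x)e$ for all $x$. The formula
$$\rho(x)=\inf\{\varphi(y)+q(x-y)e:\ y\in D(\varphi)\}$$
defines a sublinear operator $\rho:E\to F$, the set on the right being bounded below by $-q(x)e$. The Hahn–Banach–Kantorovich theorem gives a linear map $T\le\rho\le\varphi$. It is continuous by (a). ∎

*Remark.* Part (a) yields a continuous sandwich theorem in which no regularity is required of the concave operator. Suppose that $F$ has the lubp, that $\psi\le\varphi$ is concave, and that $0$ is an algebraic relative interior point of $D(\varphi)-D(\psi)$. Zowe's algebraic sandwich theorem [Z] then provides an affine $h$ with $\psi\le h\le\varphi$. If $\varphi$ satisfies (B), this $h$ is continuous.

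**EXAMPLE 1.** In (B)(i) it is not enough that the affine hull be dense. On $l^1$ let $\varphi(x)=\sum nx_n$ if $x$ has finite support, and $\varphi(x)=\infty$ otherwise. This function is sublinear, Borel, and lower semi-continuous on every line. It is not lower semi-continuous, and it has no continuous linear minorant.

## 4. *Positive Functionals on Separable Algebras*

By an *F-algebra* we mean a complex algebra which is an F-space and has jointly continuous multiplication. Banach algebras and Fréchet algebras are examples.

**THEOREM 4.** *Let $A$ be a separable F-algebra with continuous involution. Then every positive functional on $A$ is continuous if and only if $A^2$ has finite codimension in $A$.*

*Proof.* The self-adjoint elements form a real F-space $A_h$, and $A=A_h\oplus iA_h$ topologically. The set $S=\{a^*a:a\in A\}$ is an analytic subset of $A_h$. Let $V$ be its real span. The identity
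$$4b^*a=\sum_{j=0}^3i^j\,(a+i^jb)^*(a+i^jb)$$
shows that $A^2=V\oplus iV$. So the complex codimension of $A^2$ in $A$ equals the real codimension of $V$ in $A_h$.

Suppose that this codimension is finite, and let $f$ be positive. The restrictions of $\operatorname{Re}f$ and $\operatorname{Im}f$ to $A_h$ are real linear functionals. Both are nonnegative on $S$, the second being zero there. By Corollary 2 both are continuous, and hence so is $f$.

If the codimension is infinite, Corollary 2 gives a discontinuous real linear functional on $A_h$ which is nonnegative on $S$. Its complex linear extension is a discontinuous positive functional on $A$. ∎

We did not assume that $A^2$ is closed. In the separable case this follows from finite codimension, as was shown in [Ch] and [L]. It can also be read off from Theorem 4, since every functional vanishing on $A^2$ is positive.

## 5. *The Nonseparable Case*

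**THEOREM 5.** *There is a Banach algebra $A$ with isometric involution, of density $2^{\aleph_0}$, in which every element is a sum of four products and which has a discontinuous positive functional.*

The algebra will be built from the following bilinear map.

**PROPOSITION 2.** *There are real spaces $X=l^1(\Gamma)$ and $N=l^1(\Gamma\times\Gamma)$ with $|\Gamma|=2^{\aleph_0}$, a symmetric bilinear map $\beta:X\times X\to N$ of norm at most $1$, and linear functionals $\lambda$ on $X$ and $f$ on $N$, such that*

(a) *every vector in the unit ball of $N$ has the form $\beta(x,y)$ with $\|x\|=\|y\|=1$;*

(b) *$f(\beta(x,y))=\lambda(x)\lambda(y)$ for all $x,y\in X$;*

(c) *$f$ is discontinuous.*

*Proof.* Let $\mathfrak c$ be the initial ordinal of cardinality $2^{\aleph_0}$. For $\alpha\le\mathfrak c$ put
$$\Gamma_\alpha=\alpha\times\{0,1\},\qquad X_\alpha=l^1(\Gamma_\alpha),\qquad N_\alpha=l^1(\Gamma_\alpha\times\Gamma_\alpha).$$
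We drop the index when $\alpha=\mathfrak c$, and we regard $X_\alpha$ and $N_\alpha$ as subspaces of $X$ and $N$. Let $e_\alpha$ and $e_\alpha'$ be the unit vectors of $X$ at $(\alpha,0)$ and $(\alpha,1)$.

Identify $x\otimes y$ with the matrix $(x(\gamma)y(\delta))_{\gamma,\delta}$. This embeds the algebraic tensor product $X\otimes X$ in $N$. Put $x\circ y=\frac12(x\otimes y+y\otimes x)$, and let $S_\alpha$ be the linear span of $\{x\circ y:x,y\in X_\alpha\}$. No closure is taken here.

The unit ball of $N$ has cardinality $\mathfrak c$. Each of its elements lies in some $N_\alpha$ with $\alpha<\mathfrak c$, because $\mathfrak c$ has uncountable cofinality. List the ball in type $\mathfrak c$ so that each element occurs cofinally often, and replace the $\alpha$-th term by $0$ if it is not in $N_\alpha$. We obtain vectors $u_\alpha\in N_\alpha$, $\alpha<\mathfrak c$, which exhaust the unit ball of $N$.

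Call the matrix positions $((\alpha,0),(\alpha,1))$ and $((\alpha,1),(\alpha,0))$ *special*. For $M\in N$, let $m_\alpha$ be the sum of the entries of $M$ at these two positions. Let $M^\circ$ be obtained from $M$ by replacing all special entries by $0$. Define
$$LM=M^\circ+\sum_{\alpha<\mathfrak c}m_\alpha u_\alpha,\qquad \beta(x,y)=L(x\circ y).$$
Then $\|L\|\le1$ and $\beta(e_\alpha,e_\alpha')=u_\alpha$. This gives (a). To construct $\lambda$ and $f$ we need two facts about the kernel of $L$.

*Claim 1. If $M\in S_{\alpha+1}$ and $LM=0$, then $M=M'+t\,e_\alpha\circ e_\alpha'$ with $M'\in S_\alpha$ and $t\in\mathbb R$.*

All $u_\eta$ with $\eta\le\alpha$ lie in $N_\alpha$. So $LM=0$ forces $M^\circ\in N_\alpha$. Outside $\Gamma_\alpha\times\Gamma_\alpha$, the symmetric matrix $M$ can therefore be nonzero only at the two special positions belonging to $\alpha$. Its restriction $M'$ to $\Gamma_\alpha\times\Gamma_\alpha$ lies in $S_\alpha$. This proves Claim 1.

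*Claim 2. If $\alpha\le\mathfrak c$ is a limit ordinal, $M\in S_\alpha$ and $LM=0$, then $M\in S_\xi$ for some $\xi<\alpha$.*

We may assume $M\ne0$. Write $M=\sum_{i=1}^r\varepsilon_i\,x_i\otimes x_i$ with $\varepsilon_i=\pm1$ and with linearly independent $x_i\in X_\alpha$. Choose $g_i\in l^\infty(\Gamma)$ with $\langle g_i,x_j\rangle=\delta_{ij}$, and put $K=\sum_i\|g_i\|_\infty$. For $\xi<\alpha$ let

* $\tau_\xi$ be the sum of the $l^1$-norms of the $x_i$ outside $\Gamma_\xi$;
* $\rho_\xi$ be the $l^1$-norm of $M$ outside $\Gamma_\xi\times\Gamma_\xi$;
* $\kappa_\xi$ be the part of $\rho_\xi$ which comes from special positions.

Since $\varepsilon_ix_i(\delta)=\sum_\gamma g_i(\gamma)M(\gamma,\delta)$, we have $\tau_\xi\le K\rho_\xi$.

Next restrict the equation $LM=0$ to the complement of $\Gamma_\xi\times\Gamma_\xi$. The vectors $u_\eta$ with $\eta<\xi$ vanish there. Hence
$$\rho_\xi-\kappa_\xi\le\sum_{\eta\ge\xi}|m_\eta|\le\kappa_\xi.$$

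Finally, a special position outside $\Gamma_\xi\times\Gamma_\xi$ has *both* coordinates outside $\Gamma_\xi$. So $\kappa_\xi\le\tau_\xi^2$. Together these estimates give
$$\tau_\xi\le2K\tau_\xi^2.$$
But $\tau_\xi\to0$ as $\xi\uparrow\alpha$. Thus $\tau_\xi=0$ for some $\xi<\alpha$, and all $x_i$ lie in $X_\xi$. This proves Claim 2.

We now define linear functionals $\lambda_\alpha$ on $X_\alpha$ for $\alpha\le\mathfrak c$, each extending the earlier ones, such that
$$(\lambda_\alpha\otimes\lambda_\alpha)(M)=0\qquad\text{whenever }M\in S_\alpha\text{ and }LM=0.\tag{5.1}$$
We start with $X_0=\{0\}$.

Suppose that $\lambda_\alpha$ is given. Put $\lambda_{\alpha+1}(e_\alpha')=1$. If $u_\alpha=LM_0$ for some $M_0\in S_\alpha$, put $\lambda_{\alpha+1}(e_\alpha)=(\lambda_\alpha\otimes\lambda_\alpha)(M_0)$. Otherwise put $\lambda_{\alpha+1}(e_\alpha)=0$.

To check (5.1), let $M=M'+t\,e_\alpha\circ e_\alpha'$ be as in Claim 1, so that $LM'+tu_\alpha=0$. In the first case $L(M'+tM_0)=0$, and therefore
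$$(\lambda_{\alpha+1}\otimes\lambda_{\alpha+1})(M)=(\lambda_\alpha\otimes\lambda_\alpha)(M'+tM_0)=0.$$
In the second case $t=0$, and (5.1) for $\alpha$ applies directly.

At a limit ordinal $\alpha$, let $\lambda_\alpha$ be a linear extension to $X_\alpha$ of the functional already defined on $\bigcup_{\xi<\alpha}X_\xi$. By Claim 2, *every* such extension satisfies (5.1). For $\alpha=\omega$ the union is a proper dense subspace of $X_\omega$. So there are many extensions, and at most one of them is continuous. We choose $\lambda_\omega$ to be discontinuous.

Put $\lambda=\lambda_{\mathfrak c}$. By (a) we have $L(S_{\mathfrak c})=N$. By (5.1), the formula
$$f(LM)=(\lambda\otimes\lambda)(M)\qquad(M\in S_{\mathfrak c})$$
defines a linear functional $f$ on $N$, and it satisfies (b). Since $f(\beta(x,e_0'))=\lambda(x)$ and $\lambda$ is discontinuous, (c) holds as well. ∎

*Proof of Theorem 5.* Let $X_{\mathbb C}$ and $N_{\mathbb C}$ be the complex $l^1$-spaces. Extend $\beta$ complex bilinearly, and $\lambda$ and $f$ complex linearly. These extensions commute with complex conjugation, and (b) remains true. Also $\|\beta(x,y)\|\le\|x\|\|y\|$, since this holds on the canonical unit vectors.

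Give $A=\mathbb C\oplus X_{\mathbb C}\oplus X_{\mathbb C}\oplus N_{\mathbb C}$ the sum norm, and define
$$(s,x,y,n)(s',x',y',n')=\big(ss',\ sx',\ s'y,\ \beta(y,x')\big),$$
$$(s,x,y,n)^*=(\bar s,\ \bar y,\ \bar x,\ \bar n).$$
Both bracketings of a triple product equal
$$\big(ss's'',\ ss'x'',\ s's''y,\ s'\beta(y,x'')\big),$$
so the product is associative. The norm is submultiplicative. The map $*$ is a conjugate linear isometry of period two, and $(aa')^*=a'^*a^*$ because $\beta$ is symmetric. Thus $A$ is a Banach algebra with isometric involution, and its density is $2^{\aleph_0}$.

With $e=(1,0,0,0)$ we have
$$(s,x,0,0)=e\,(s,x,0,0),\qquad(0,0,y,0)=(0,0,y,0)\,e,$$
$$(0,0,0,\beta(y,x))=(0,0,y,0)(0,x,0,0).$$
Applying (a) to the real and imaginary parts of $n$, we see that every element $(s,x,y,n)$ is a sum of four products.

Finally, let $\Phi(s,x,y,n)=f(n)$. This functional is discontinuous by (c). For $a=(s,x,y,n)$ we have
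$$\Phi(a^*a)=f(\beta(\bar x,x))=|\lambda(x)|^2\ge0,$$
so $\Phi$ is positive. ∎

A simpler recursion shows that, in nonseparable spaces, "analytic" cannot be replaced by "Borel" in Theorems 1 and 2.

**EXAMPLE 2.** Let $E=l^1(\mathfrak c)$, with unit vectors $e_\alpha$. As above, choose $u_\alpha\in l^1(\alpha)$ exhausting the ball of radius $\frac12$. Let $C$ be the convex cone generated by all the vectors $e_\alpha$ and $e_\alpha+u_\alpha$. Then $E=C-C$.

Define a linear functional $f$ recursively on the spaces $l^1(\alpha)$. At successor steps put $f(e_\alpha)=|f(u_\alpha)|$. At limit steps take any linear extension, and take a discontinuous one at $\omega$. Then $f\ge0$ on $C$, so the conclusion of Theorem 1 fails for $C$. The function which is $0$ on $\{f\ge0\}$ and $\infty$ elsewhere vanishes on $C$ and is lower semi-continuous on every line. It is not lower semi-continuous on $E$.

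It remains to see that $C$ is an $F_\sigma$-set. We show that, for each $m$, the nonnegative combinations of $m$ generators form a closed set. Suppose that $\sum_{j\le m}t_j^ng_j^n$ converges as $n\to\infty$, where $g_j^n$ is a generator with index $\alpha_j^n$. Each generator has coordinate sum at least $\frac12$, so the coefficients are bounded. Passing to a subsequence, we may assume that $t_j^n\to t_j$ for each $j$, and that either $(g_j^n)_n$ is constant or the indices $\alpha_j^n$ are pairwise distinct.

Let $J$ be the set of those $j$ for which the second alternative holds. Then $y_n=\sum_{j\in J}t_jg_j^n$ converges in norm. Each ordinal lies in only finitely many of the sets $I_n=\{\alpha_j^n:j\in J\}$. So the sum of the coordinates of $y_n$ over $I_n$ tends to $0$. But this sum is at least $\frac12\sum_{j\in J}t_j$. Hence $t_j=0$ for all $j\in J$, and the limit is a nonnegative combination of the constant generators.

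*Remark.* The algebra in Theorem 5 has a nilpotent ideal of codimension one. We do not know whether there is a semisimple example. Nor do we know whether Theorem 4 holds for separable Banach algebras with a discontinuous involution.
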